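\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\def\R{\mathbb{R}}\def\E{\mathbb{E}}\def\P{\mathbb{P}}
\def\bT{\boldsymbol{T}}\def\bX{\boldsymbol{X}}\def\bB{\boldsymbol{B}}
\def\bG{\boldsymbol{G}}\def\bW{\boldsymbol{W}}\def\bP{\boldsymbol{P}}
\def\bu{\boldsymbol{u}}\def\bv{\boldsymbol{v}}\def\bx{\boldsymbol{x}}
\def\by{\boldsymbol{y}}\def\bp{\boldsymbol{p}}\def\bfe{\boldsymbol{e}}
\def\calP{\mathcal{P}}\def\calC{\mathcal{C}}\def\calG{\mathcal{G}}
\def\kotimes{\otimes\cdots\otimes}\def\ktimes{\times\cdots\times}

\begin{document}

\title{Tuning-Free Convex Regularizers and Their Limits in Higher Order Tensor Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The matrix nuclear norm completes matrices of every rank and coherence from an optimal number of entries. The incoherent tensor nuclear norm of Yuan and Zhang, in contrast, has a parameter that must be matched to the coherence. We study exact completion of $k$th order $d\ktimes d$ tensors, $k\ge3$, by an arbitrary convex regularizer that depends only on $d$ and $k$. A rank one tensor with tangent space coherence $\mu_*$ is identifiable from $O(\mu_*d\log d)$ uniformly sampled entries. We prove that no such regularizer completes all rank one tensors from $\mu_*^ad^{1+o(1)}$ entries unless $a\ge k/2$, and that an explicit norm does so from $O(\mu_*^{k/2}d\log d)$ entries. For tensors of arbitrary rank $r$ and coherence $\mu$, and for $2\le b\le k/2$, the best exponent $a$ in a sample size $(\mu r)^ad^{b+o(1)}$ is of order $k^2/b$, whereas tuning attains $a=2k-2$ already at $b=3/2$.
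\end{abstract}

\section{Introduction}

Let $\bT\in\R^{d\ktimes d}$ be a tensor of order $k$, observed on a set $\Omega$ drawn uniformly from the $n$-element subsets of $[d]^k$. Convex methods estimate $\bT$ by solving
\begin{equation}\label{eq:prog}
\min_{\bX} f(\bX)\qquad\text{subject to }\calP_\Omega\bX=\calP_\Omega\bT,
\end{equation}
where $\calP_\Omega$ sets the entries outside $\Omega$ to zero. For matrices one choice of $f$, the nuclear norm, serves at every rank and level of coherence. Many candidates have been proposed for the same role when $k\ge3$. We show that no convex function can fill it, and we quantify the loss.

\subsection{Coherence}

Let $\bP_j$ be the orthogonal projection onto the span of the mode-$j$ fibers of $\bT\ne0$, and let $r_j$ be its rank. Write
$$
\mu_j=\frac d{r_j}\max_i\|\bP_j\bfe_i\|_{\ell_2}^2,\qquad \lambda=\max_j\mu_jr_j.
$$
For a rank one tensor $\bT=\bu_1\kotimes\bu_k$ we have $\mu_j=d\|\bu_j\|_{\ell_\infty}^2/\|\bu_j\|_{\ell_2}^2$, and we also put
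$$
\mu_*=\max_j\prod_{l\ne j}\mu_l,\qquad \alpha_*=(\mu_1\cdots\mu_k)^{1/2}.
$$
These are the rank one cases of the two parameters in the main theorem of Yuan and Zhang (2017), the first up to a factor between $1/k$ and $1$. The first measures the coherence of the tangent space at $\bT$, and the second the size of the largest entry.

For $k=2$, nuclear norm minimization needs $O(\lambda d\log^2d)$ entries (Chen, 2015). This was recently improved to $O(\lambda d\log d)$ by Hariri (2026) and Yan et al.\ (2026), matching the lower bound of Cand\`es and Tao (2010). The program makes no use of $\lambda$.

\subsection{Incoherent nuclear norms and tuning}

For $k\ge3$, the argument of Yuan and Zhang (2016) for the tensor nuclear norm leads to a sample size that grows like $d^{k/2}$. Yuan and Zhang (2017) reduced this to $d^{3/2}$ with the incoherent nuclear norm. Its atoms are rank one tensors whose factors have length at most one and, in all but two modes, entries bounded by $\sqrt{\Lambda/d}$. Their Theorem 3 implies (see Section \ref{sec:size}) that if $\Lambda\ge\lambda$, then $\bT$ is recovered with high probability once
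\begin{equation}\label{eq:yz}
n\ge C_k\left(\lambda^k\Lambda^{k-2}d+\lambda^{k/2}\Lambda^{k/2-1}d^{3/2}\right)\log^2d.
\end{equation}
Here and below $c_k,C_k$ are positive constants that depend on $k$ only. With $\Lambda=\lambda$ the requirement is $O(\lambda^{2k-2}d^{3/2}\log^2d)$. A smaller $\Lambda$ gives no guarantee, and a larger one is costly. Yuan and Zhang conclude that incoherence should be built into the method for higher order tensors. Their evidence consists of upper bounds, and leaves open whether a better norm would make $\Lambda$ unnecessary.

Earlier lower bounds do not settle this. The bound of order $\lambda^{k-1}d\log d$ of Krishnamurthy and Singh (2013) is information-theoretic, so it does not distinguish tuned from untuned methods. The bounds of Mu et al.\ (2014) and Oymak et al.\ (2015) concern combinations of specific norms, and that of Barak and Moitra (2016) concerns sum-of-squares relaxations. Traonmilin, Gribonval and Vaiter (2021) compare all convex regularizers, but for one given model. On the positive side, nearly linear sample sizes are known for approximate recovery (Barak and Moitra, 2016; Ghadermarzy, Plan and Y{\i}lmaz, 2019) and for identifiability of generic tensors of fixed rank (Hamaguchi and Tanigawa, 2024).

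\subsection{Tuning-free regularizers}

A \emph{tuning-free regularizer} is any nonconstant convex function $f:\R^{d\ktimes d}\to\R$. It may depend on $d$ and $k$, but not on $\bT$, $\Omega$ or $n$. In particular, choosing $\Lambda$ from $n$ counts as tuning. We assume no symmetry, homogeneity or computability.

Let $n_f(\bT)\le d^k$ be the least $n$ for which $\bT$ solves (\ref{eq:prog}) with probability at least $1/2$. This probability is nondecreasing in $n$. The definition does not ask for uniqueness, which makes our lower bounds stronger. Our upper bounds do give uniqueness.

\subsection{Outline}

Our main result is that, over rank one tensors, the smallest $a$ for which some tuning-free regularizer satisfies
$$
n_f(\bT)\le\mu_*^a\,d^{1+o(1)}
$$
is exactly $a=k/2$. Identifiability needs only $a=1$, so the matrix case is the only one without a gap. In terms of $\lambda$, the corresponding exponent lies between $(k-1)(k+2)/4$ and $k^2/4+2k^{3/2}$.

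The lower bounds carry over to every class that contains the rank one tensors, and they extend to higher powers of $d$. For instance, a tuning-free guarantee $\lambda^ad^{3/2+o(1)}$ requires $a\ge(k^2-9/4)/6$. For $k\ge12$ this exceeds $2k-2$, so no single convex function matches the tuned bound (\ref{eq:yz}).

Section \ref{sec:lower} proves a nonasymptotic lower bound for an arbitrary $f$. Section \ref{sec:size} turns it into sample size requirements. Section \ref{sec:upper} gives the matching upper bounds for rank one tensors, and Section \ref{sec:dis} discusses what remains open.

\section{A Lower Bound for Every Convex Regularizer}\label{sec:lower}

The hard instances are rank one tensors whose factors take two absolute values. Let $d\ge2$ and put
$$
\rho=2^{k+2}\log_2(2d),\qquad \bar t=\min\{t,k-1\},\qquad \kappa(\bu)=\frac{\max_i|\bu(i)|}{\min_i|\bu(i)|}.
$$
For $0\le t\le k$ and $L\ge1$, let $\calC(t,L)$ consist of the tensors $\bu_1\kotimes\bu_k$ without zero entries such that $\kappa(\bu_j)\le\rho L$ for all $j$, and $\kappa(\bu_j)\le\rho$ for at least $k-t$ values of $j$. Since $\mu_j\le\kappa(\bu_j)^2$, every member of $\calC(t,L)$ satisfies
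\begin{equation}\label{eq:class}
\lambda\le\rho^2L^2,\qquad\mu_*\le\rho^{2k}L^{2\bar t},\qquad\alpha_*\le\rho^kL^t.
\end{equation}

\begin{theorem}\label{th:lower}
Let $k\ge2$ and let $f$ be a tuning-free regularizer. Let $s\in[d]$, $h=d/s$ and $1=L_0\le L_1\le\cdots\le L_k$. Then there exist $t\in\{0,\ldots,k\}$ and $\bT\in\calC(t,L_t)$ such that
\begin{equation}\label{eq:lower}
n_f(\bT)\ge\max\left\{\frac{d\,h^{\bar t}}6,\ \ \frac{c_k\,s\,h^t}{\log d}\prod_{i=t+1}^kL_i\right\}.
\end{equation}
\end{theorem}

Two demands on $f$ conflict. To recover flat tensors from few entries, $f$ must be large on tensors with small support, or else $\calP_\Omega\bT$ is a better solution than $\bT$. But then, for a mildly coherent tensor, a small block accounts for most of the value of $f$, and recovery fails until that block is well sampled. The first step is to make $f$ homogeneous.

\begin{lemma}\label{lm:gauge}
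There is a positively homogeneous, subadditive function $N\ge0$, not identically zero, with the following property. For every $\bT$ there is $c>0$ such that, for every $\Omega$, if $c\bT$ solves (\ref{eq:prog}) with data $\calP_\Omega(c\bT)$, then $N(\bT)\le N(\bX)$ whenever $\calP_\Omega\bX=\calP_\Omega\bT$.
\end{lemma}

Lemma \ref{lm:gauge} is proved in Appendix \ref{app:gauge}.

\begin{proof}[Proof of Theorem \ref{th:lower}]
Call $\bx_1\kotimes\bx_k$ a \emph{block} if all $\bx_j\in[-1,1]^d$, and a \emph{sign block} if all $\bx_j\in\{0,\pm1\}^d$. A vector is $s$-sparse if it has at most $s$ nonzero entries. Define
$$
\Psi_t=\max\{N(\bB):\bB\text{ is a block with at least $t$ factors that are $s$-sparse}\}.
$$
As $N$ is convex in each factor, maxima of this kind are attained at sign blocks. Every tensor is a nonnegative combination of blocks, so $\Psi_0>0$.

Choose $t$ to maximize $L_0L_1\cdots L_t\Psi_t$. Then $\Psi_t>0$ and
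\begin{equation}\label{eq:choice}
\Psi_{t-i}\le L_t^i\,\Psi_t\quad(0\le i\le t),\qquad \Psi_t\ge L_{t+1}\cdots L_k\,\Psi_k.
\end{equation}
Relabel the modes so that $\Psi_t$ is attained by a block whose first $t$ factors are $s$-sparse. Let $n$ be the maximum of $n_f$ over $\calC(t,L_t)$, and let $\Omega$ be uniform of size $n$. We show that $n$ is at least each term in (\ref{eq:lower}).

\medskip\noindent\emph{Step 1: padding a block.}
Let $\bB=\bx_1\kotimes\bx_k$ be a sign block whose first $t$ factors are $s$-sparse. We claim that, with probability at least $1/2$,
\begin{equation}\label{eq:pad}
N(\bB)\le N(\bB')+\frac{\Psi_t}{2\log_2(2d)}\qquad\text{for all $\bB'$ with }\calP_\Omega\bB'=\calP_\Omega\bB.
\end{equation}
Let $\by_j$ be the indicator vector of the zero entries of $\bx_j$. Put $K_j=\rho L_t$ for $j\le t$ and $K_j=\rho$ for $j>t$. Then
$$
\bT=(\bx_1+\by_1/K_1)\kotimes(\bx_k+\by_k/K_k)\in\calC(t,L_t).
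$$
Expand $\bT-\bB$ into $2^k-1$ terms, indexed by the nonempty set $J$ of modes in which $\by_j$ is chosen. If $|J\cap[t]|=i$, the term is $\rho^{-|J|}L_t^{-i}$ times a block with at least $t-i$ sparse factors. By (\ref{eq:choice}),
$$
N(\pm(\bT-\bB))\le2^k\Psi_t/\rho.
$$
The class $\calC(t,L_t)$ is closed under positive scaling. Hence, by Lemma \ref{lm:gauge}, with probability at least $1/2$ we have $N(\bT)\le N(\bT-\bB+\bB')$ for all $\bB'$ as in (\ref{eq:pad}). On this event
$$
N(\bB)\le N(\bT)+N(\bB-\bT)\le N(\bB')+2^{k+1}\Psi_t/\rho,
$$
which is (\ref{eq:pad}).

\medskip\noindent\emph{Step 2: deleting unobserved slices.}
Suppose that $n\le dh^{\bar t}/6$. Put $m_0=d$ if $t<k$, and $m_0=s$ if $t=k$. For $0\le m\le m_0$, let $\phi(m)$ be the maximum of $N$ over blocks whose first $\bar t$ factors are $s$-sparse and whose last factor is $m$-sparse. Then $\phi(0)=0$ and $\phi(m_0)=\Psi_t$.

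Fix $m\ge1$ and a sign block $\bB$ attaining $\phi(m)$. Its first $t$ factors are $s$-sparse, and its support has at most $d^{k-1}h^{-\bar t}m$ cells. The expected number of observed cells in the support is thus at most $m/6$. By Markov's inequality, this number exceeds $m/2$ with probability at most $1/3$. So there is an $\Omega$ for which it is at most $m/2$ and (\ref{eq:pad}) holds.

Form $\bB'$ by setting $\bx_k(i)=0$ whenever no observed cell in the support of $\bB$ has last coordinate $i$. Then $\bB'$ agrees with $\bB$ on $\Omega$, and its last factor is $\lfloor m/2\rfloor$-sparse. Therefore
$$
\phi(m)\le\phi(\lfloor m/2\rfloor)+\frac{\Psi_t}{2\log_2(2d)}.
$$
Starting from $m_0$, we reach $0$ in at most $\log_2(2d)$ halvings. This gives $\Psi_t\le\Psi_t/2$, a contradiction. Hence $n>dh^{\bar t}/6$.

\medskip\noindent\emph{Step 3: deleting all unobserved entries.}
Put $y=n/(sh^t)$. Since $dh^{\bar t}\ge sh^t$, Step 2 gives $y\ge1/6$. Let $\bB$ be a sign block with $N(\bB)=\Psi_t$ whose first $t$ factors are $s$-sparse, and let $\Omega_B$ be the set of observed cells in its support.

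The size of $\Omega_B$ has mean at most $sy$, so it exceeds $3sy$ with probability at most $1/3$. The number of cells of $\Omega_B$ in a given slice $\{\omega:\omega_j=i\}$ is hypergeometric with mean at most $y$. It reaches $x=\lceil6y+\log_2(8kd)\rceil$ with probability at most $y^x/x!\le2^{-x}\le1/(8kd)$. As $1/3+1/8<1/2$, there is an $\Omega$ for which (\ref{eq:pad}) holds, $|\Omega_B|\le3sy$, and each of the $kd$ slices contains fewer than $x$ cells of $\Omega_B$.

Call a set of cells a matching if no two of them lie in a common slice. Greedy coloring splits $\Omega_B$ into at most $kx$ matchings. Cutting these further, we split it into at most $kx+3y$ matchings of size at most $s$.

Let $M$ be one of them. Independently for each $\omega\in M$, draw $(\epsilon_{1,\omega},\ldots,\epsilon_{k,\omega})$ uniformly from the sign vectors with product $\bB(\omega)$. Any $k-1$ of these signs are independent and symmetric, so
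$$
\calP_M\bB=\E\,\bigotimes_{j=1}^k\Big(\sum_{\omega\in M}\epsilon_{j,\omega}\bfe_{\omega_j}\Big).
$$
This is an average of blocks all of whose factors are $s$-sparse. Thus $N(\calP_M\bB)\le\Psi_k$. Taking $\bB'=\calP_\Omega\bB$ in (\ref{eq:pad}), we obtain
$$
\Psi_t/2\le(kx+3y)\Psi_k\le C_k\,y\,(\log d)\,\Psi_k.
$$
The last inequality in (\ref{eq:choice}) now gives $y\ge c_kL_{t+1}\cdots L_k/\log d$, as required.
\end{proof}

\section{Sample Size Requirements}\label{sec:size}

We now fix $k$ and let $d\to\infty$, with a regularizer $f=f_d$ for each $d$. All $o(1)$ terms are uniform in $\bT$.

\begin{theorem}\label{th:exp}
Let $k\ge3$, $a>0$, $1\le b\le k$ and $\varepsilon>0$, and let $f=f_d$ be tuning-free regularizers.
\begin{enumerate}
\item[(i)] If $n_f(\bT)\le\mu_*^ad^{1+o(1)}$ for all rank one $\bT$ with $\mu_*\le d^\varepsilon$, then $a\ge k/2$.
\item[(ii)] If $n_f(\bT)\le\lambda^ad^{1+o(1)}$ for all rank one $\bT$ with $\lambda\le d^\varepsilon$, then $a\ge(k-1)(k+2)/4$.
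\item[(iii)] If $n_f(\bT)\le\lambda^ad^{b+o(1)}$ for all rank one $\bT$, then $4ab\ge(k-b)(k-b+3)$.
\item[(iv)] If $n_f(\bT)\le(\mu_*d+\alpha_*d^b)d^{o(1)}$ for all rank one $\bT$, then $b\ge k/2$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:exp}]
In each part we apply Theorem \ref{th:lower} and pass to a subsequence of $d$ along which $t$ is constant.

\medskip\noindent
(i) and (ii). For $i\ge1$, take $L_i=d^\eta$ in (i) and $L_i=d^{\eta\min\{i,k-1\}}$ in (ii). Then $L_1\cdots L_k=d^{\Gamma\eta}$, where $\Gamma=k$ in (i) and $\Gamma=(k-1)(k+2)/2$ in (ii). Fix $0<\eta<\min\{1/\Gamma,\varepsilon/(2k)\}$. By (\ref{eq:class}), the relevant parameter, $\mu_*$ or $\lambda$, is at most $d^{2\eta\bar t+o(1)}\le d^\varepsilon$ on $\calC(t,L_t)$. The hypothesis therefore gives
$$
n_f(\bT)\le d^{1+2a\eta\bar t+o(1)}.
$$
Suppose that $2a<\theta<\Gamma$ for some $\theta$, and take $s=\lceil d^{1-\theta\eta}\rceil$. If $t\ge1$, the first term in (\ref{eq:lower}) is $d^{1+\theta\eta\bar t-o(1)}$. If $t=0$, the second is $d^{1+(\Gamma-\theta)\eta-o(1)}$. Either contradicts the last display. Hence $2a\ge\Gamma$.

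\medskip\noindent
(iii). Take $s=1$, fix $0<\eta<1$, and for $i\ge1$ put
$$
\tau_i=(\min\{i+1,k\}-b)_+,\qquad L_i=d^{(1-\eta)\tau_i/(2a)}.
$$
If $t\ge1$ and $\tau_t>0$, the first term in (\ref{eq:lower}) is $d^{b+\tau_t}/6$, while the hypothesis gives $n_f(\bT)\le d^{b+(1-\eta)\tau_t+o(1)}$. This is impossible, so $L_0=\cdots=L_t=1$. The second term then gives $d^{b+o(1)}\ge L_1\cdots L_k$. Letting $\eta\to0$ and writing $y=k-b\le k-1$, we find
$$
2ab\ge\sum_{i=1}^k\tau_i=y+\sum_{i\ge0}(y-i)_+\ge y+\frac{y(y+1)}2=\frac{y(y+3)}2.
$$
Here we used that $\sum_{i\ge0}(y-i)_+$ is the linear interpolation of the convex function $y(y+1)/2$ between integers.

\medskip\noindent
(iv). Take $s=1$ and $L_1=\cdots=L_k=d^x$ with $1/k<x<1/2$. Then $\mu_*d\le d^{1+2x\bar t+o(1)}$. This is smaller, by a power of $d$, than the first term in (\ref{eq:lower}) if $t\ge1$ and than the second if $t=0$. So the hypothesis forces $n_f(\bT)\le\alpha_*d^{b+o(1)}\le d^{tx+b+o(1)}$. Comparison with the second term gives $tx+b\ge t+(k-t)x$, and hence $b\ge kx$. Now let $x\to1/2$.
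\end{proof}

Parts (i) and (ii) involve only coherence below an arbitrarily small power of $d$. Part (iv) says that a tuning-free bound which keeps the term $\mu_*d$ and is otherwise linear in $\alpha_*$ cannot improve on the power $d^{k/2}$ associated with the usual nuclear norm.

The obstruction also appears when the coherence is bounded and the rank is unknown.

\begin{corollary}\label{cor:rank}
Parts (ii) and (iii) of Theorem \ref{th:exp} remain true if their hypotheses are imposed, with $r$ in place of $\lambda$, on the tensors that have $r_1=\cdots=r_k=r$ for some $r$ and $\max_j\mu_j\le3$.
\end{corollary}

\begin{proof}[Proof of Corollary \ref{cor:rank}]
Given $\bT=\bu_1\kotimes\bu_k$, put $r=\lceil\lambda\rceil\le\min\{2\lambda,d\}$. Let $V\subset\R^d$ be spanned by the indicators of $r$ disjoint sets of size $\lfloor d/r\rfloor$. Choose orthonormal vectors $\bv_{j,1},\ldots,\bv_{j,r-1}$ in $V\cap\bu_j^\perp$, and for $\delta>0$ let
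$$
\bT_\delta=\bT+\delta\sum_{m=1}^{r-1}\bv_{1,m}\kotimes\bv_{k,m}.
$$
All Tucker ranks of $\bT_\delta$ equal $r$, and its projections satisfy $\|\bP_j\bfe_i\|_{\ell_2}^2\le\lambda/d+1/\lfloor d/r\rfloor\le3r/d$.

For each $\Omega$, the set of tensors that solve (\ref{eq:prog}) with their own data is closed, because $f$ is continuous. There are finitely many $\Omega$, so $n_f(\bT)\le n_f(\bT_\delta)$ for small $\delta$. The original hypotheses follow, with $\varepsilon/2$ in place of $\varepsilon$.
\end{proof}

The tensors $\bT_\delta$ are ill conditioned, so the corollary does not apply to guarantees that also assume a bounded condition number.

Next we show that part (iii) has the right order over tensors of all ranks. We use Theorem 3 of Yuan and Zhang (2017). For equal dimensions, it states that the incoherent nuclear norm with $\lambda\le\Lambda\le d$ recovers $\bT$ with probability at least $1-d^{-\beta}$ if
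$$
n\ge C_k(1+\beta)\left\{(v+w^2\Lambda^{k-2})d+w\Lambda^{k/2-1}d^{3/2}\right\}\log^2d.
$$
Here $v=k^{-1}d^{k-1}\max\|\mathcal Q_{\bT}(\bfe_{i_1}\kotimes\bfe_{i_k})\|_{\rm HS}^2$, where $\mathcal Q_{\bT}$ is the sum of $\bP_1\kotimes\bP_k$ and the $k$ operators obtained from it by replacing one $\bP_j$ with $\bP_j^\perp$. Also $w=d^{k/2}\|\bW_0\|_{\max}$, where the dual tensor $\bW_0$ has spectral norm one and lies in the range of $\bP_1\kotimes\bP_k$. From $\|\bP_j\bfe_i\|_{\ell_2}^2\le\lambda/d$ we get $v\le\lambda^{k-1}$ and $w\le\lambda^{k/2}$, which yields (\ref{eq:yz}).

\begin{corollary}\label{cor:all}
Let $a_k(b)$ be the infimum of the $a>0$ for which some tuning-free regularizers satisfy $n_f(\bT)\le\lambda^ad^{b+o(1)}$ for all nonzero tensors $\bT$. If $2\le b\le k/2$, then
$$
\frac{k^2}{16b}\le a_k(b)\le\frac{2k^2}b.
$$
\end{corollary}

\begin{proof}[Proof of Corollary \ref{cor:all}]
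The lower bound follows from Theorem \ref{th:exp}(iii). For the upper bound, let $a=2k^2/b\ge k$ and use the incoherent nuclear norm with the fixed value $\Lambda=d^{(b-1)/(k-2)}$. If $\lambda\le\Lambda$, then (\ref{eq:yz}) gives $n_f(\bT)\le C_k\lambda^k(d^b+d^{1+b/2})\log^2d$, and $1+b/2\le b$. If $\lambda>\Lambda$, then $\lambda^a\ge d^k\ge n_f(\bT)$.
\end{proof}

\section{Matching Upper Bounds for Rank One Tensors}\label{sec:upper}

Let $\bp=(p_1,\ldots,p_k)\in(1,\infty)^k$ satisfy $\sum_j1/p_j=1$. Let $\|\cdot\|_{\bp}$ be the norm whose unit ball is the convex hull of
$$
\{\bv_1\kotimes\bv_k:\|\bv_j\|_{\ell_{p_j}}\le1\text{ for all }j\}.
$$
This is the classical projective norm, and $\|\bu_1\kotimes\bu_k\|_{\bp}=\prod_j\|\bu_j\|_{\ell_{p_j}}$. For equal $p_j$ it is the nuclear $p$-norm of Friedland and Lim (2018).

We use two norms. The first is $f_1=\|\cdot\|_{(k,\ldots,k)}$. For the second, put
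$$
m=\big\lceil\sqrt{k/2}\,\big\rceil,\qquad m_j=m+j-1,\qquad P=m_1+\cdots+m_k,
$$
and let $f_2$ be the maximum of $\|\cdot\|_{\bp}$ over all permutations $\bp$ of $(P/m_1,\ldots,P/m_k)$.

\begin{theorem}\label{th:upper}
Let $k\ge3$ and $\beta>0$, and let $\bT$ have rank one. With probability at least $1-d^{-\beta}$, $\bT$ is the unique solution of (\ref{eq:prog}) in each of the following cases:
\begin{enumerate}
\item[(i)] $f=f_1$ and $n\ge C_k(1+\beta)\,\mu_*^{k/2}\,d\log d$;
\item[(ii)] $f=f_2$ and $n\ge C_k(1+\beta)\,\lambda^{k^2/4+2k^{3/2}}\,d\log d$.
\end{enumerate}
\end{theorem}

Thus Theorem \ref{th:exp}(i) is sharp for every $k$, and Theorem \ref{th:exp}(ii) is sharp to leading order in $k$.

The proof rests on two lemmas. Let $q_1,\ldots,q_k$ be probability vectors on $[d]$ with supports $S_j$. Let $q$ be their product, a probability on $S=S_1\ktimes S_k$. A function on $S$ is \emph{additive} if it has the form $g(\omega)=\sum_jg_j(\omega_j)$. We say that $\Omega$ is \emph{$q$-rigid} if $\Omega\cap S\ne\emptyset$ and the following hold.
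\begin{enumerate}
\item[(a)] Every nonzero additive $g$ with $\E_qg=0$ is positive somewhere on $\Omega\cap S$.
\item[(b)] If $\sigma_j:S_j\to\{\pm1\}$ and $\prod_j\sigma_j(\omega_j)$ is constant on $\Omega\cap S$, then every $\sigma_j$ is constant.
\end{enumerate}

\begin{lemma}\label{lm:cert}
Let $\bT=\bu_1\kotimes\bu_k\ne0$, and let $q_j(i)$ be proportional to $|\bu_j(i)|^{p_j}$. If $\Omega$ is $q$-rigid, then $\bT$ is the unique solution of (\ref{eq:prog}) with $f=\|\cdot\|_{\bp}$.
\end{lemma}

\begin{lemma}\label{lm:rigid}
Put $\eta=2^{-k}/(4k)$. Suppose that $\calG\subset S$ and $D\ge1$ satisfy, for all $j$,
$$
\max_{i\in S_j}q(S\setminus\calG\mid\omega_j=i)\le\eta,\qquad\max_{\omega\in\calG}\prod_{l\ne j}\big(d\,q_l(\omega_l)\big)\le D.
$$
If $n\ge C_k(1+\beta)Dd\log d$, then $\Omega$ is $q$-rigid with probability at least $1-d^{-\beta}$.
\end{lemma}

The lemmas are proved in Appendices \ref{app:cert} and \ref{app:rigid}. The first builds a dual certificate from H\"older's inequality, much as Lu and Man (2016) certify the spectral radius of a hypergraph. The second uses the symmetrization and contraction argument for sampling subspaces of $L_1$ (Talagrand, 1990; Cohen and Peng, 2015).

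\begin{proof}[Proof of Theorem \ref{th:upper}]
Write $\bT=\bu_1\kotimes\bu_k$. By the power mean inequality, for every $p\ge2$,
\begin{equation}\label{eq:pm}
\|\bu_j\|_{\ell_\infty}\le\sqrt{\mu_j}\,\Big(d^{-1}\sum_i|\bu_j(i)|^p\Big)^{1/p}.
\end{equation}
With $p=k$ this gives $dq_j(i)\le\mu_j^{k/2}$. Part (i) follows from the two lemmas with $\calG=S$ and $D=\mu_*^{k/2}$.

For (ii), relabel the modes so that the maximum defining $f_2(\bT)$ is attained at $p_j=P/m_j$. Since $f_2\ge\|\cdot\|_{\bp}$ with equality at $\bT$, it is enough to show that $\bT$ is the unique minimizer of $\|\cdot\|_{\bp}$. Put
$$
x_j(i)=|\bu_j(i)|^P,\qquad Z_j(y)=\Big(d^{-1}\sum_ix_j(i)^{1/y}\Big)^y,\qquad M=\lambda^{P/2}.
$$
The function $Z_j$ is nonincreasing, and
$$
H_j(i):=dq_j(i)=\big(x_j(i)/Z_j(m_j)\big)^{1/m_j}.
$$
As $k\ge3$, we have $P\ge2m_k$. So (\ref{eq:pm}) gives $\max_ix_j(i)\le MZ_j(m_k)$, and hence $H_j\le M^{1/m}$.

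Define the numbers
$$
\bar H_1=\frac{\max_ix_1(i)}{Z_1(m_1)},\qquad\bar H_j=\frac{Z_j(m_j-1)}{Z_j(m_j)}\quad(j\ge2),
$$
all of which are at least one. We have $\|\bT\|_{\bp}^P=d^P\prod_jZ_j(m_j)$. By the choice of $\bp$, this product does not increase if mode $1$ is assigned $m_k$ and each mode $j\ge2$ is assigned $m_j-1$. Therefore
$$
\prod_{j=1}^k\bar H_j\le\bar H_1\frac{Z_1(m_1)}{Z_1(m_k)}\le M.
$$
Moreover $H_1\le\bar H_1$, and for $j\ge2$,
$$
\E_{q_j}H_j^{1/(m_j-1)}=d^{-1}\sum_iH_j(i)^{m_j/(m_j-1)}=\bar H_j^{1/(m_j-1)}.
$$
With $K=(k/\eta)^{m_k}$, Markov's inequality gives $q_j(H_j>K\bar H_j)\le\eta/k$ for all $j$.

Let $\calG$ be the set of $\omega\in S$ such that $H_j(\omega_j)>K\bar H_j$ for at most one $j$. Given one coordinate, $\omega$ can lie outside $\calG$ only if another coordinate is exceptional, which has probability at most $\eta$. On $\calG$, any product of $k-1$ of the $H_l(\omega_l)$ is at most $D=K^kM^{1+1/m}$. The exponent of $\lambda$ in $D$ is
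$$
\frac P2\Big(1+\frac1m\Big)=\frac{k(k+1)}4+\frac{km}2+\frac{k(k-1)}{4m}\le\frac{k^2}4+2k^{3/2}.
$$
Lemmas \ref{lm:cert} and \ref{lm:rigid} complete the proof.
\end{proof}

Finally, we verify the benchmark used in the Introduction. The reduction to signs and logarithms is standard; see Gomez-Leos and L\'opez (2024).

\begin{proposition}\label{prop:id}
If $\bT$ has rank one and $n\ge C_k(1+\beta)\mu_*d\log d$, then with probability at least $1-2d^{-\beta}$ no other tensor of rank at most one agrees with $\bT$ on $\Omega$.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:id}]
Let $q_j$ be uniform on the support $S_j$ of $\bu_j$, so that $|S_j|\ge d/\mu_j$. Lemma \ref{lm:rigid} applies with $\calG=S$ and $D=\mu_*$. Each of the $kd$ sets $\{\omega:\omega_j=i,\ \omega_l\in S_l\text{ for }l\ne j\}$, $i\in[d]$, is missed by $\Omega$ with probability at most $e^{-n/(\mu_*d)}$. So with the stated probability, $\Omega$ is $q$-rigid and meets all these sets.

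Let $\bv_1\kotimes\bv_k$ agree with $\bT$ on $\Omega$. The sets with $i\in S_j$ show that $\bv_j$ has no zero in $S_j$. The remaining sets then show that $\bv_j$ vanishes outside $S_j$. Put $z_j=\bv_j/\bu_j$ on $S_j$. The additive function $g=\sum_j\log|z_j|$ vanishes on $\Omega\cap S$, so one of $\pm(g-\E_qg)$ is nowhere positive there. By (a), $g$ is constant, and so is each $|z_j|$. By (b), each $z_j$ is constant. The product of these constants is one, so the two tensors coincide.
\end{proof}

\section{Concluding Remarks}\label{sec:dis}

For every $k\ge3$, a fixed convex regularizer needs polynomially more entries than identifiability does on some rank one tensors. When the sample size is nearly linear in $d$, the loss is exactly the passage from $\mu_*$ to $\mu_*^{k/2}$. For $k\ge12$, no fixed regularizer matches the tuned incoherent nuclear norm either. In this sense the parameter of Yuan and Zhang cannot be removed. The lower bounds concern exact recovery, and they do not restrict programs that change with $n$ or with the data. The upper bounds make no claim about computation.

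Two questions remain open. The first is the exact exponent of $\lambda$ for rank one tensors, which we have determined only up to $O(k^{3/2})$. The second is whether any tuning-free regularizer attains $\lambda^ad^{1+o(1)}$, for some finite $a$, over tensors of all ranks. Theorem \ref{th:exp} shows that such an $a$ would be at least $(k-1)(k+2)/4$.

\section*{References}
{\small\parindent0pt\parskip3pt

Barak, B. and Moitra, A. (2016). Noisy tensor completion via the sum-of-squares hierarchy. \emph{COLT}. arXiv:1501.06521.

Cand\`es, E. J. and Tao, T. (2010). The power of convex relaxation: near-optimal matrix completion. \emph{IEEE Trans. Inform. Theory} 56.

Chen, Y. (2015). Incoherence-optimal matrix completion. \emph{IEEE Trans. Inform. Theory} 61.

Cohen, M. B. and Peng, R. (2015). $\ell_p$ row sampling by Lewis weights. \emph{STOC}.

Friedland, S. and Lim, L.-H. (2018). Nuclear norm of higher-order tensors. \emph{Math. Comp.} 87.

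Ghadermarzy, N., Plan, Y. and Y{\i}lmaz, \"O. (2019). Near-optimal sample complexity for convex tensor completion. \emph{Inf. Inference} 8. arXiv:1711.04965.

Gomez-Leos, A. and L\'opez, O. (2024). Simple and nearly-optimal sampling for rank-1 tensor completion via Gauss-Jordan. arXiv:2408.05431.

Hamaguchi, H. and Tanigawa, S. (2024). Sample complexity of low-rank tensor recovery from uniformly random entries. arXiv:2408.03504.

Hariri, E. (2026). Optimal matrix completion. arXiv:2611.40571.

Krishnamurthy, A. and Singh, A. (2013). Low-rank matrix and tensor completion via adaptive sampling. \emph{NIPS}.

Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

Lu, L. and Man, S. (2016). Connected hypergraphs with small spectral radius. \emph{Linear Algebra Appl.} 509.

Mu, C., Huang, B., Wright, J. and Goldfarb, D. (2014). Square deal: lower bounds and improved relaxations for tensor recovery. \emph{ICML}. arXiv:1307.5870.

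Oymak, S., Jalali, A., Fazel, M., Eldar, Y. C. and Hassibi, B. (2015). Simultaneously structured models with application to sparse and low-rank matrices. \emph{IEEE Trans. Inform. Theory} 61.

Talagrand, M. (1990). Embedding subspaces of $L_1$ into $\ell_1^N$. \emph{Proc. Amer. Math. Soc.} 108.

Traonmilin, Y., Gribonval, R. and Vaiter, S. (2021). A theory of optimal convex regularization for low-dimensional recovery. arXiv:2112.03540.

Yan, H., Cao, Y., Tong, Y., Zhang, Q., Lu, C., Hu, X. and Zhou, B. (2026). Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894.

Yuan, M. and Zhang, C.-H. (2016). On tensor completion via nuclear norm minimization. \emph{Found. Comput. Math.} 16.

Yuan, M. and Zhang, C.-H. (2017). Incoherent tensor norms and their applications in higher order tensor completion. \emph{IEEE Trans. Inform. Theory} 63. arXiv:1606.03504.
\par}

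\appendix

\section{Proof of Lemma \ref{lm:gauge}}\label{app:gauge}

The function $f$ is continuous, so $K=\{\bX:f(\bX)\le f(0)+1\}$ is a closed convex neighborhood of $0$. Its gauge $N(\bX)=\inf\{\tau>0:\bX/\tau\in K\}$ is finite, positively homogeneous and subadditive. If $N$ were identically zero, then $f$ would be bounded above and hence constant.

If $N(\bT)=0$, any $c$ will do. Otherwise put $c=1/N(\bT)$. Then $c\bT$ lies on the boundary of $K$, so $f(c\bT)=f(0)+1$. If $N(\bX)<N(\bT)$, then $c\bX\in\theta K$ for some $0<\theta<1$, and convexity gives $f(c\bX)\le f(0)+\theta<f(c\bT)$. So no such $\bX$ agrees with $\bT$ on $\Omega$ when $c\bT$ is a solution.

\section{Proof of Lemma \ref{lm:cert}}\label{app:cert}

By scaling, assume that $\|\bu_j\|_{\ell_{p_j}}=1$ for all $j$. Put $\Omega'=\Omega\cap S$. Restricting the additive functions with $\E_qg=0$ to $\Omega'$ gives a subspace of $\R^{\Omega'}$. By (a), it contains no nonzero vector whose entries are all nonpositive. By Stiemke's theorem of the alternative, its orthogonal complement contains a strictly positive vector $\nu$, which we normalize to a probability. Orthogonality to $1\{\omega_j=i\}-q_j(i)$ shows that $\nu$ has marginals $q_1,\ldots,q_k$.

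Let $\bG(\omega)=\nu(\omega)/\bT(\omega)$ on $\Omega'$, and $\bG=0$ elsewhere. Then $\langle\bG,\bT\rangle=1$. Given vectors with $\|\bv_j\|_{\ell_{p_j}}\le1$, put $z_j=\bv_j/\bu_j$ on $S_j$. H\"older's inequality gives
\begin{align*}
\langle\bG,\bv_1\kotimes\bv_k\rangle=\E_\nu\prod_jz_j(\omega_j)
&\le\prod_j\big(\E_{q_j}|z_j|^{p_j}\big)^{1/p_j}\\
&=\prod_j\Big(\sum_{i\in S_j}|\bv_j(i)|^{p_j}\Big)^{1/p_j}\le1.
\end{align*}

Suppose that equality holds throughout. Then each $\bv_j$ is supported in $S_j$ and $\E_{q_j}|z_j|^{p_j}=1$. Moreover, on $\Omega'$ we have $\prod_jz_j(\omega_j)\ge0$ and $|z_1(\omega_1)|^{p_1}=|z_j(\omega_j)|^{p_j}$ for all $j$. By (a), applied to the difference of the two sides, this identity holds on all of $S$. Hence every $|z_j|$ is constant and equal to one. By (b), the $z_j$ are constant signs with product one. Thus $\bv_1\kotimes\bv_k=\bT$.

Now let $\bX$ agree with $\bT$ on $\Omega$ and satisfy $\|\bX\|_{\bp}\le1=\|\bT\|_{\bp}$. Then $\bX$ is a convex combination of tensors $\bv_1\kotimes\bv_k$ as above, and $\langle\bG,\bX\rangle=1$. Every term with positive weight must attain equality, so $\bX=\bT$.

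\section{Proof of Lemma \ref{lm:rigid}}\label{app:rigid}

Draw $\omega^1,\ldots,\omega^n$ independently and uniformly from $[d]^k$. Completing the set of drawn cells at random to size $n$, we may assume that they all lie in $\Omega$. Let $w(\omega)=d^kq(\omega)$ on $\calG$, and $w=0$ elsewhere. For a function $F$ on $S$ put
$$
\widehat\E F=\frac1n\sum_{l=1}^nw(\omega^l)F(\omega^l),
$$
where terms with $w(\omega^l)=0$ are read as zero. The mean of $\widehat\E F$ is $\E_q(F1_\calG)$. For a representation $g=\sum_jg_j$ of an additive function, write $[g]=\sum_j\E_{q_j}|g_j|$. Let
$$
Z=\sup_{[g]\le1}\big|\widehat\E g_+-\E_q(g_+1_\calG)\big|.
$$

Let $\epsilon_l$ be independent random signs and let $x>0$. We apply symmetrization and then the contraction principle for the $1$-Lipschitz map $y\mapsto y_+$ (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). Each costs a factor of two inside a convex increasing function, so
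$$
\E e^{xnZ/4}\le\E\exp\Big(x\sup_{[g]\le1}\Big|\sum_l\epsilon_lw(\omega^l)g(\omega^l)\Big|\Big).
$$
The supremum is attained at one of the at most $2kd$ extreme points $g=\pm1\{\omega_j=i\}/q_j(i)$. For such a $g$, the variables $Y_l=\epsilon_lw(\omega^l)g(\omega^l)$ are independent and centered, with $|Y_l|\le Dd$ and $\E|Y_l|\le1$. Hence $\E e^{xY_l}\le e^{x^2Dd}$ whenever $xDd\le1$. Taking $x=\eta/(8Dd)$, we get
$$
\P\{Z\ge\eta\}\le2kd\exp\Big(-\frac{n\eta^2}{64Dd}\Big)\le d^{-\beta}.
$$

The assumption on $\calG$ gives $\E_q(g_+1_{S\setminus\calG})\le\eta[g]$. By homogeneity, on the event $Z<\eta$ every additive $g$ satisfies
$$
\widehat\E g_+\ge\E_qg_+-\frac{2^{-k-1}}k[g].
$$
In particular, $g$ is positive somewhere on $\Omega\cap S$ whenever
\begin{equation}\label{eq:pos}
\E_qg_+>2^{-k-1}[g]/k.
\end{equation}
The choice $g=1$ shows that $\Omega\cap S\ne\emptyset$.

For (a), choose the $g_j$ to be centered. Then $g_j=\E_q(g\mid\omega_j)$, so $[g]\le k\E_q|g|=2k\E_qg_+$, and (\ref{eq:pos}) holds.

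For (b), replace $\sigma_j$ by $-\sigma_j$ where needed, so that $A_j=\{\sigma_j=-1\}$ has $a_j=q_j(A_j)\le1/2$. The function $g=1-\sum_j1_{A_j}$ has $\E_qg_+\ge2^{-k}$ and a representation with $[g]\le k$. So some cell of $\Omega\cap S$ avoids every $A_j$, and there $\prod_j\sigma_j=1$. Suppose that some $\sigma_j$ is not constant, and say $a_1=\max_ja_j>0$. The function $g=1_{A_1}-\sum_{j\ge2}1_{A_j}$ has $\E_qg_+\ge2^{1-k}a_1$ and $[g]\le ka_1$. So some cell of $\Omega\cap S$ has $\omega_1\in A_1$ and $\omega_j\notin A_j$ for $j\ge2$, and there $\prod_j\sigma_j=-1$. The product is therefore not constant on $\Omega\cap S$, which proves (b).

\end{document}
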